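# The Stabilization Time of the Input Driven Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Input Driven Consensus Algorithm (IDCA) of Fagnani, Fosson and Ravazzi lets $N$ sensors estimate a common scalar while each decides which of two variances its Gaussian noise has. Its convergence theorem states that the decisions stop changing at an almost surely finite time $t_0$, but does not bound this time. We keep the hypotheses of that theorem: a fixed symmetric, primitive, stochastic matrix with non-negative eigenvalues, and non-summable gains decreasing to zero. We bound both tails of $t_0$ through one explicit functional of the matrix, with constants independent of the network and of the gains. For gains $(t+1)^{-\zeta}$, $0<\zeta<1$, this determines the order of $t_0$ on all vertex-transitive networks and on expanders. With lazy random walk weights, it is $N^{5/(2\zeta)}$ on rings, $N^{3/(2\zeta)}$ on two-dimensional tori and $N^{1/\zeta}$ on regular expanders.

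## I. INTRODUCTION

A network containing faulty sensors faces two coupled tasks. To estimate the measured quantity it should know which sensors to trust, and to recognize a faulty sensor it needs an estimate. IDCA [1] treats both in a single recursion, in which each node averages two statistics with its neighbors and then updates a binary label.

A sensor can safely act on its label, for instance by switching itself off, only when the label is final. The main theorem of [1] guarantees that this eventually happens. Here we determine when it happens, as a function of the network and of the gains.

### A. Relation to prior literature

*1) Convergence of IDCA:* Theorem 2 of [1] states that the labels stabilize almost surely and that the limit is a local maximum of the likelihood. The journal version [2], which is the closest work to ours, adds consistency as $N\to\infty$ and the limit of the classification error. Both note that the estimation error is eventually of the order of the gain. That estimate concerns a fixed network and fixed data, and does not say when the labels settle.

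*2) Other distributed classifiers:* Models with additive faults are studied in [3], [4], and distributed clustering in [5], [6]. In particular, [6] proves that cluster assignments converge in finite time. We know of no earlier quantitative bound, upper or lower, on the stabilization time of IDCA.

*3) Methods:* From [1], [2] we take the splitting of the state into average and disagreement, and the idea that the sign of the eigenvalues prevents endless switching. The probabilistic results we use [7]–[10] are stated in the Appendix. The lower bound uses a size-biasing coupling by transpositions, a standard device in Poisson approximation [11].

### B. Our contribution and outline of the paper

We introduce a functional $\Phi(\gamma)$ of the consensus matrix. After an explicit delay, the labels are final with high probability once $\Phi$ at the current gain is small. Up to a similar delay, they are unlikely to be final while it is large. The bounds are non-asymptotic and imply Theorem 2 of [1].

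Section II recalls the model. Section III states the results, Section IV evaluates them on standard topologies, and Section V lists open points. All proofs are in the Appendix.

## II. PROBLEM STATEMENT

### A. The model

Each of $N\ge2$ sensors observes
$$y_i=\theta^\star+T_i^\star n_i .$$
The $n_i$ are standard Gaussian. The type $T_i^\star$ equals $\beta$ with probability $p\in(0,1)$ and $\alpha$ otherwise, and all these variables are independent. We assume $0<\alpha<\beta$ and $(1-p)\beta>p\alpha$, so that the number $\delta$ below is defined and positive.

Throughout, $c$ and $C$ are positive constants that **depend only on $\alpha,\beta,p$** and may change from line to line. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th coordinate vector, $\bar x$ is the average of the entries of $x$, and $\Omega=I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$.

### B. ML-estimator

Up to an additive constant, the log-likelihood of $(\theta,T)\in\mathbb R\times\{\alpha,\beta\}^N$ is
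$$L(\theta,T)=-\sum_i\frac{(y_i-\theta)^2}{2T_i^2}-|\{i:T_i=\beta\}|\,\ln\frac{(1-p)\beta}{p\alpha}.$$
For fixed $\theta$ it is maximized by
$$\hat T_i(\theta)=\begin{cases}\alpha&\text{if }|y_i-\theta|<\delta,\\ \beta&\text{otherwise,}\end{cases}\qquad \delta^2=\frac{2}{\alpha^{-2}-\beta^{-2}}\ln\frac{(1-p)\beta}{p\alpha}.$$
We let $\hat\theta^{\rm ML}$ be the smallest global maximizer of $L(\theta,\hat T(\theta))$, and $\hat T^{\rm ML}=\hat T(\hat\theta^{\rm ML})$.

### C. Performance metric

The *stabilization time* of a sequence of label vectors $\hat T^{(t)}$ is
$$t_0=\inf\{t:\ \hat T^{(r)}=\hat T^{(t)}\text{ for all }r\ge t\}.$$
Along a sequence of networks, we say that $t_0$ *has order* $u_N$ if
$$\lim_{x\to\infty}\liminf_{N\to\infty}\mathbb P(u_N/x\le t_0\le xu_N)=1.$$

## III. INPUT DRIVEN CONSENSUS ALGORITHM

### A. Description of the algorithm

IDCA starts from $\mu(0)=\nu(0)=0$ and $\hat T^{(0)}=\alpha\mathbf 1$. With $w_i(t)=[\hat T_i^{(t)}]^{-2}$, it iterates
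$$\mu_i(t+1)=(1-\gamma_t)\sum_jP_{ij}\mu_j(t)+\gamma_tw_i(t)y_i,$$
$$\nu_i(t+1)=(1-\gamma_t)\sum_jP_{ij}\nu_j(t)+\gamma_tw_i(t),$$
$$\hat\theta_i(t+1)=\frac{\mu_i(t+1)}{\nu_i(t+1)},\qquad \hat T_i^{(t+1)}=\hat T_i\big(\hat\theta_i(t+1)\big).$$

Our standing assumptions are those of [1, Theorem 2], except that we also allow $\gamma_t=1$.

- **(A1)** The gains $\gamma_t\in(0,1]$ are non-increasing, tend to zero, and are not summable.
- **(A2)** $P$ is symmetric, stochastic and primitive, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$.

### B. Convergence and performance

Let $\Gamma(s,t)=\sum_{s\le r<t}\gamma_r$, $Z=\sum_{k\ge0}P^k\Omega$ and $\ell_i=\|Ze_i\|$. Define
$$\Phi(\gamma)=\sum_{i}\big\|\gamma(\gamma I+I-P)^{-1}\Omega e_i\big\|,\qquad \Lambda=\sum_i\ell_i .$$
Diagonalizing $P$ shows that $\Phi(\gamma)$ increases, that $\Phi(\gamma)/\gamma$ decreases, and that for $0<\gamma\le1$
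$$\max\Big\{\frac{\Lambda\min\{\gamma,1-\lambda_2\}}2,\ \frac{\gamma}{\gamma+1-\lambda_2},\ \frac{N\gamma}3\Big\}\le\Phi(\gamma)\le\gamma\Lambda,\qquad \Lambda\ge \frac N{\sqrt2}.\tag{1}$$

**Theorem 1:** There are constants $c,C$, depending only on $\alpha,\beta,p$, such that the following hold under (A1) and (A2), for all $N\ge2$ and $0\le s<t$.

1) If $\Phi(\gamma_s)\le\frac12$ and $\Gamma(s,t)\ge C\,[\ln(1/\gamma_s)+\ln^2\Phi(\gamma_s)]$, then
$$\mathbb P(t_0>t)\le C\,\Phi(\gamma_s)\,\ln^4\frac1{\Phi(\gamma_s)} .$$

2) If $\Gamma(s,t)\ge C\ln N$, then
$$\mathbb P(t_0\le s)\le C\,\Phi(\gamma_t)^{-1/7}.$$

3) Almost surely $t_0<\infty$, all $\hat\theta_i(t)$ converge to a common value $z$, the final labels are $\hat T(z)$, and $(z,\hat T(z))$ is a local maximum of $L$. For every $K\ge1$, with probability at least $1-Ce^{-cK}$, we have $|z-\hat\theta^{\rm ML}|\le K/N$ and at most $CK$ final labels differ from $\hat T^{\rm ML}$.

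The first sentence of item 3 is the conclusion of [1, Theorem 2]. We recover it from the proof of item 1.

To interpret $\Phi$, think of its $i$-th term as the typical distance between the estimate of sensor $i$ and the network average. Then $\Phi$ measures how many labels are altered by lack of agreement.

**Corollary 2:** Assume (A2), fix $\zeta\in(0,1)$, and let $\gamma_t=(t+1)^{-\zeta}$.

1) For all $t\ge2$, $\mathbb P(t_0>t)\le C_\zeta\Lambda\,t^{-\zeta}\ln^4t$, where $C_\zeta$ depends only on $\alpha,\beta,p,\zeta$.

2) For any networks with $N\to\infty$ and any times $t_N$,
$$\mathbb P(t_0\le t_N)\to\begin{cases}1&\text{if }\Phi(\gamma_{t_N})\to0,\\0&\text{if }\Phi(\gamma_{t_N})\to\infty.\end{cases}$$

3) If also $(1-\lambda_2)\Lambda\to\infty$, then $t_0$ has order $\Lambda^{1/\zeta}$. On the same networks, the gains $\gamma_t=\ln(t+3)/(t+3)$ give order $\Lambda\ln\Lambda$.

## IV. EXAMPLES

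If $P$ is invariant under a transitive group of permutations, all $\ell_i$ coincide, so
$$\Lambda=\Big(N\sum_{l\ge2}(1-\lambda_l)^{-2}\Big)^{1/2},\qquad (1-\lambda_2)\Lambda\ge\sqrt N .$$
If instead $1-\lambda_2$ is bounded away from zero, we use $N/\sqrt2\le\Lambda\le N/(1-\lambda_2)$. Item 3 of Corollary 2 applies in both cases.

For the lazy simple random walk on the $d$-dimensional torus of side $n$, the eigenvalue of $I-P$ at frequency $k\in\mathbb Z^d\cap(-n/2,n/2]^d$ is of order $\|k\|^2/n^2$. Summing over $k\neq0$ gives the following orders for $\gamma_t=(t+1)^{-\zeta}$.

| Network | $1/(1-\lambda_2)$ | $t_0$ |
|---|---|---|
| Ring | $N^2$ | $N^{5/(2\zeta)}$ |
| Torus, $d=2$ | $N$ | $N^{3/(2\zeta)}$ |
| Torus, $d=3$ | $N^{2/3}$ | $N^{7/(6\zeta)}$ |
| Torus, $d=4$ | $N^{1/2}$ | $(N\sqrt{\ln N})^{1/\zeta}$ |
| Torus, fixed $d\ge5$ | $N^{2/d}$ | $N^{1/\zeta}$ |
| Expander, complete graph | $1$ | $N^{1/\zeta}$ |

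The last two rows show that very different spectral gaps can give the same order. The last row shows that all-to-all communication does not make the labels settle quickly.

## V. CONCLUDING REMARKS

We have turned the finite-time statement of [1] into two-sided bounds without changing the algorithm or strengthening the hypotheses. The orders in Corollary 2 are exact up to constant factors. We do not claim that the exponents $4$ and $1/7$ in Theorem 1 are optimal, and we have not computed the constants. Finding a limit law for the rescaled $t_0$ and optimizing over all gain sequences are natural next problems.

## APPENDIX: PROOF OF THEOREM 1 AND COROLLARY 2

Call the unordered collection of measurements the *sample*. The likelihood as a function of $\theta$ depends only on the sample. Given the sample, the measurements are assigned to the sensors by a uniform permutation. This lets us treat the data and the network separately, in five steps.

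1) We describe the likelihood near its global maximum.
2) We confine the average estimate to a short interval around that maximum.
3) We bound the time it needs to settle there, proving items 1 and 3.
4) We prove item 2 by exchanging a few measurements.
5) We deduce Corollary 2.

Besides the inequalities of Bernstein, Doob, Efron–Stein and Dvoretzky–Kiefer–Wolfowitz (DKW), we use three facts.

**(F1)** If independent variables $X_j$ have densities bounded by $A$ and $\|v\|=1$, then $\sum v_jX_j$ has a density bounded by $\sqrt2A$ [7].

**(F2)** If $(X_j)$ is a uniform permutation of real numbers with zero sum, then $\mathbb E(\sum v_jX_j)^4\le C\|v\|^4\,\mathbb EX_1^4$. Indeed, $(X_j)$ is negatively associated [8], so Rosenthal's inequality [9] applies separately to the positive and to the negative coefficients.

**(F3)** If $\mathbb E|F_k-F_j|^4\le(G_j-G_k)^2$ for all $j<k$, where $G_0\ge G_1\ge\dots\ge0$, then $\mathbb E\sup_k|F_k-F_0|^4\le CG_0^2$ [10].

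### 1) The likelihood near its maximum

By translation, take $\theta^\star=0$. Put $a=\alpha^{-2}$, $b=\beta^{-2}$ and $\kappa=(a-b)\delta$. Let $w(u)=a$ for $|u|<\delta$ and $w(u)=b$ otherwise, and set
$$\psi(u)=w(u)u,\qquad S(\theta)=\sum_j\psi(y_j-\theta).$$
We call $y_j\pm\delta$ the *thresholds* of sensor $j$. Almost surely they are all distinct, and the one-sided limits $S(k\pm)$ are nonzero at each threshold $k$.

Between thresholds, $S$ is the derivative of $L(\theta,\hat T(\theta))$ and is affine with slope in $[-aN,-bN]$. At a threshold it jumps up by $\kappa$. The local maxima of $L(\theta,\hat T(\theta))$ are therefore the zeros of $S$. One of them is $\theta^\circ:=\hat\theta^{\rm ML}$. Note also that
$$\theta\mapsto\psi(y_j-\theta)+a\theta\quad\text{is non-decreasing.}\tag{2}$$

**Lemma 3:** There are constants $K_0,r_0,c_0>0$ such that, for $K\ge K_0$, there is an event $G_K$ determined by the sample, with $\mathbb P(G_K^c)\le Ce^{-cK}$, on which:

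(a) $|\theta^\circ|\le C\sqrt{K/N}$ and $\sum_j(y_j-\theta^\circ)^4\le CNK^2$.

(b) For $r\ge K/N$, we have $\pm S(\theta^\circ\pm r)\le-bNr/4$, and at most $CNr$ thresholds lie within $r$ of $\theta^\circ$.

(c) For $K/N\le r\le r_0$, each interval $\theta^\circ\pm[\delta+r,\delta+2r]$ contains at least $c_0Nr$ measurements.

Moreover, let the *margin* $m$ be the minimum of $1$ and all the numbers $|S(k\pm)|$ and $N|k-k'|$, where $k\neq k'$ range over thresholds within $3K/N$ of $\theta^\circ$. Then
$$\mathbb P(G_K,\ m\le x)\le CK^{3/2}x\qquad(x>0).\tag{3}$$

*Proof:* The density $f$ of $y_1$ is smooth and even, with $f'<0$ on $(0,\infty)$. The odd function
$$\Psi(\theta)=\mathbb E\psi(y_1-\theta)=-b\theta+(a-b)\int_0^\delta u\,[f(\theta+u)-f(\theta-u)]\,du$$
thus satisfies $\Psi(\theta)\le-b\theta$ for $\theta\ge0$, and $\Psi'(0)<-b$. Fix $0<\epsilon_0<\min\{1,\delta/2\}$ such that $\Psi'\le-b$ on $I_0=[-\epsilon_0,\epsilon_0]$, and put $r_0=\epsilon_0/4$.

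The function $\psi(u)-bu$ has bounded variation and $y_1$ is subgaussian. By DKW and the tail bound for $\bar y$, for any fixed $c'>0$,
$$\Delta:=\sup_\theta|S(\theta)-N\Psi(\theta)|\le c'\sqrt{NK}$$
except with probability $Ce^{-cK}$. Also $|\theta^\circ|\le\Delta/(bN)$. Jensen's inequality for the convex function $\exp(c\sqrt{x+c^{-2}})$, with $c$ small, gives $\mathbb P(\sum y_j^4>NK^2)\le Ce^{-cK}$. This proves (a).

If $K/N\ge\max\{1,4\kappa/b\}$, then (c) is vacuous, and (b) holds because there are only $2N$ jumps. Otherwise, a small $c'$ ensures $\Delta\le b\epsilon_0N/8$, so $|\theta^\circ|\le\epsilon_0/8$. For $r\ge\epsilon_0/2$, (b) then follows from $\pm S(\theta^\circ\pm r)\le-bNr+2\Delta$. It remains to treat $K/N\le r<\epsilon_0/2$, so we may assume $N>2K/\epsilon_0$.

Call $j$ *central* if $|y_j|<\delta-\epsilon_0$. Let $\mathcal F$ be generated by the set of central sensors and all other measurements. The thresholds in $I_0$ are $\mathcal F$-measurable. On $I_0$, the function $S$ is an $\mathcal F$-measurable function plus $a\sum_{j\text{ central}}y_j$. Except with probability $e^{-cN}$ there are at least $cN$ central sensors, and we include this in $G_K$. In that case (F1) gives
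$$\mathbb P(|S(\theta\pm)|\le x\mid\mathcal F)\le Cx/\sqrt N\tag{4}$$
for $\mathcal F$-measurable $\theta\in I_0$ and $x>0$.

Divide the line into cells of length $1/N$. By the bounds on $|\theta^\circ|$, only $C\sqrt{NK}$ cells can contain $\theta^\circ$. Call such a cell *good* if, for both endpoints $x$, both signs, and all integers $n\in[K,3\epsilon_0N/4]$:

- $\pm[S(x\pm n/N)-S(x)]\le-bn/2$;
- at most $Cn$ thresholds lie within $n/N$ of $x$;
- $x\pm[\delta+n/N,\ \delta+3n/(2N)]$ contains at least $cn$ measurements.

Goodness is $\mathcal F$-measurable. Each condition concerns a sum of bounded independent terms with total variance at most $Cn$, and fails only after a deviation $cn$ from the mean. By Bernstein's inequality, a cell is bad with probability at most $Ce^{-cK}$.

If a cell contains $\theta^\circ$ and $J$ thresholds, then $|S|\le a+\kappa J$ at its endpoints. Since $\mathbb EJ^2\le C$, (4) and Cauchy–Schwarz show that requiring the cell of $\theta^\circ$ to be good costs probability at most $C\sqrt{NK}\,N^{-1/2}e^{-cK}$.

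Let $x$ be the left endpoint of that cell, and let $x+n/N$ be the first grid point at or above $\theta^\circ+r$. By (2),
$$S(\theta^\circ+r)\le S(x+n/N)+a\le2a-bNr/2\le-bNr/4$$
when $K_0\ge8a/b$. The other side is symmetric. The counts in (b) and (c) follow by taking $n=\lceil Nr\rceil+1$.

We turn to (3). Suppose first that $N\le6K/\epsilon_0$. Given $y_j$, the limits of $S$ at a threshold of $j$ have bounded densities. Differences between thresholds of different sensors also have bounded densities, while the two thresholds of one sensor are $2\delta$ apart. A union bound gives $CNx\le CKx$.

For larger $N$, the thresholds defining $m$ lie in a deterministic subinterval of $I_0$ of length $C\sqrt{K/N}$, and they satisfy $|S(k\pm)|\le CK$ by (b). On average this subinterval contains at most $C\sqrt{NK}$ thresholds, and at most $C\sqrt{NK}\,x$ pairs at distance at most $x/N$. By (4), the probability in (3) is at most
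$$C\sqrt{NK}\,\frac{x}{\sqrt N}+C\sqrt{NK}\,x\,\frac K{\sqrt N}.\qquad\blacksquare$$

### 2) Towards consensus

Put $\pi(r,t)=\prod_{r\le u<t}(1-\gamma_u)$ and $g_{t,r}=\gamma_r\pi(r+1,t)$, so that $\sum_{r=s}^{t-1}g_{t,r}=1-\pi(s,t)$. For any fixed $\theta$, the vector $x=\mu-\theta\nu$ satisfies
$$x(t)=\pi(s,t)P^{t-s}x(s)+\sum_{r=s}^{t-1}g_{t,r}P^{t-1-r}u(r),\qquad u_j(r)=w_j(r)(y_j-\theta).\tag{5}$$
By convexity, $\|x(t)\|_\infty\le a\max_j|y_j-\theta|$ and $b(1-\pi(0,t))\le\nu_i(t)\le a$.

We need two kernel bounds:
$$\sum_{k\ge0}|(P^k\Omega)_{ij}|\le\ell_j,\qquad\sum_{k\ge0}\|P^k\Omega e_i\|\le C\ell_i\ln\frac e{1-\lambda_2}.\tag{6}$$
With orthonormal eigenvectors $v_l$, the first sum is at most $\sum_{l\ge2}|v_l(i)v_l(j)|/(1-\lambda_l)$, and Cauchy–Schwarz applies. For the second, use $P^k\Omega=(I-P)P^kZ$ and the bound $(1-\lambda)\lambda^k\le2\lambda_2^{k/2}/(k+2)$ on $[0,\lambda_2]$.

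For a sequence with $f_{s-1}=0$, summation by parts gives
$$\sum_{r=s}^tf_rP^{t-r}\Omega=f_tZ-\sum_{r=s}^t(f_r-f_{r-1})P^{t-r+1}Z.\tag{7}$$
If $f_r$ is the product of a non-increasing sequence in $[0,A]$ and a non-decreasing sequence in $[0,1]$, then $\sum|f_r-f_{r-1}|\le2A$.

**Parameters.** Assume the hypotheses of item 1, and write $\gamma=\gamma_s$, $\varphi=\gamma\Lambda$. By (1), $\gamma\le1-\lambda_2$ and $\Phi(\gamma)\le\varphi\le2\Phi(\gamma)$. We may assume that $\varphi$ is below a small constant, since otherwise the claim is trivial. Set
$$K=C_1\ln(1/\varphi),\qquad\rho=K/N,\qquad B=C_0[\ln(1/\gamma)+\ln^2\varphi].$$
Here $C_1$ is chosen so that $\mathbb P(G_K^c)\le C\varphi$, and $C_0$ is sufficiently large.

Let $s_0=s$, and let $s_{k+1}$ be the first time with $\Gamma(s_k,s_{k+1})\ge B$. Then $\pi(s_k,s_{k+1})\le\gamma^{C_0}$. Since $\Gamma(s,s_5)\le5(B+1)$, it suffices to bound $\mathbb P(t_0>s_5)$. Until the end of step 3, $t$ denotes a running time.

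We next select a deterministic time before which the gains vary little. Let $q_{s_2}=\gamma_{s_2}$ and $q_r=\gamma_r-\gamma_{r-1}$ for $r>s_2$. We have $\sum|q_r|\le2\gamma$ and $\sum_{\tau>r}\gamma_\tau\pi(r,\tau)\le1$. Averaging with weights $\gamma_\tau$ yields $\tau\in[s_3,s_4)$ such that
$$\sum_{r=s_2}^{\tau-1}|q_r|\pi(r,\tau)\le2\gamma/B.\tag{8}$$
For $s_2\le t<\tau$, with the convention $g_{\tau,s_2-1}=0$, define
$$E_t=\sum_{r=s_2}^t(g_{\tau,r}-g_{\tau,r-1})P^{t-r}\Omega .$$
These matrices satisfy
$$\sum_t|(E_t)_{ij}|\le2\gamma\ell_j,\qquad\sum_t\|E_te_i\|\le C\gamma\ell_i.\tag{9}$$
The first bound follows from (6). For the second, write $g_{\tau,r}-g_{\tau,r-1}=\gamma_rg_{\tau,r}+q_r\pi(r,\tau)$. By (7), the first part contributes at most $\gamma\ell_i+2\gamma^2\ell_i/(1-\lambda_2)\le3\gamma\ell_i$. By (6) and (8), the second contributes at most $C\gamma\ell_i$.

**A favorable event.** Let $d_j$ be the distance from $\theta^\circ$ to the nearer threshold of $j$. Put $w_j^\circ=w(y_j-\theta^\circ)$ and $\xi_j=\psi(y_j-\theta^\circ)$. List the sensors as $i(1),\dots,i(N)$ by increasing $d_j$, breaking ties by $y_j$. Define
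$$V_i=\gamma\sup_{k\ge0}|(P^kZ\xi)_i|+\sum_{t=s_2}^{\tau-1}|(E_t\xi)_i|,$$
$$\varepsilon=\max_i\frac{V_i}{\max\{d_i,\rho\}}+\max_{n\le N}\frac{\gamma N}n\sum_{k\le n}\ell_{i(k)} .$$
Taking $n=N$ shows that $\varepsilon\ge\varphi$, and hence $\varepsilon\rho\ge\gamma$. On $G_K$, Lemma 3(b) gives, for $r\ge\rho$,
$$\gamma\sum_{j:\,d_j\le r}\ell_j|y_j-\theta^\circ|\le\varepsilon\min\{1,Cr\}(\delta+r)\le C\varepsilon r.\tag{10}$$

**Lemma 4:** For a fixed constant $c_*>0$, the event $\mathcal E=G_K\cap\{\varepsilon\le c_*m/K\}$ satisfies $\mathbb P(\mathcal E^c)\le C\varphi\ln^4(1/\varphi)$.

*Proof:* Condition on a sample in $G_K$ and on $i(n)=i$. Let $\xi'$ be the mean of the $\xi_j$ with $j\ne i$. For $v\perp\mathbf 1$,
$$v^{\mathsf T}\xi=v_i(\xi_i-\xi')+\sum_{j\neq i}v_j(\xi_j-\xi').$$
By (F2) and Lemma 3(a), this variable has $L^4$ norm at most $C\|v\|(\sqrt K+d_i)$.

Since the eigenvalues are non-negative, for $j<k$ we have
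$$\|(P^j-P^k)Ze_i\|^2\le\|P^jZe_i\|^2-\|P^kZe_i\|^2 .$$
Thus (F3) and (9) bound the $L^2$ norm of $V_i$ by $C\gamma\ell_i(\sqrt K+d_i)$. Also $\max\{d_i,\rho\}\ge cn/N$, by Lemma 3(b).

Given only the sample, Chebyshev's inequality now shows that the first term of $\varepsilon$ exceeds $x$ with probability at most
$$\frac1N\sum_i\sum_{n\ge1}\min\Big\{1,\Big(\frac{C\gamma\ell_iN\sqrt K}{xn}\Big)^2\Big\}\le\frac{C\varphi\sqrt K}x .$$
The second term is the maximum of a non-negative reverse martingale with mean $\varphi$, so it exceeds $x$ with probability at most $\varphi/x$. Take $x=c_*m/(2K)$ and use (3):
$$\mathbb P(G_K\setminus\mathcal E)\le\mathbb E\Big[\mathbf 1_{G_K}\min\Big\{1,\frac{C\varphi K^{3/2}}m\Big\}\Big]\le\int_0^1\min\Big\{1,\frac{C\varphi K^3}u\Big\}du\le C\varphi\ln^4\frac1\varphi.\qquad\blacksquare$$

The rest of the upper bound is deterministic and takes place on $\mathcal E$, with $c_*$ sufficiently small. Let $\vartheta(t)=\bar\mu(t)/\bar\nu(t)$ be the *average estimate*. For $t\ge s_1$,
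$$\vartheta(t+1)=\vartheta(t)+\gamma_t'\frac{D_t}N,\qquad D_t=\sum_jw_j(t)(y_j-\vartheta(t)),\tag{11}$$
where $\gamma'_t=\gamma_t/\bar\nu(t+1)\in[\gamma_t/a,\,2\gamma_t/b]$.

**Proposition 5:** For all $t\ge s_2$, we have $|\vartheta(t)-\theta^\circ|\le\rho$ and $|\vartheta(t+1)-\vartheta(t)|\le C\varepsilon\rho$. Sensors with $d_j>2\rho$ have $w_j(t)=w_j^\circ$, and the others satisfy $|\hat\theta_j(t)-\vartheta(t)|\le C\varepsilon\rho$.

*Proof:* Set $R(t)=1/\gamma$ for $s\le t\le s_1$, and afterwards
$$R(t+1)=\max\Big\{\rho,\ \Big(1-\frac{b\gamma_t}{8a}\Big)R(t)\Big\}.$$
For large $C_0$, $R(t)=\rho$ when $t\ge s_2$. We prove by induction on $t\ge s_1$ that
$$|\vartheta(t)-\theta^\circ|\le R(t),\qquad w_j(r)=w_j^\circ\ \text{ whenever }s\le r<t\text{ and }d_j>2R(r).$$
This holds at $s_1$, because $\delta+\max_j|y_j-\theta^\circ|\le CNK\le C\varphi K/\gamma\le1/\gamma$.

Assume it at time $t$, and write $R=R(t)$, $\vartheta=\vartheta(t)$. Apply $\Omega$ to (5) with $\theta=\theta^\circ$, splitting the input as $u_j(r)=\xi_j+(w_j(r)-w_j^\circ)(y_j-\theta^\circ)$. In coordinate $i$, the initial term is at most $2a\gamma^{C_0-1}\le\varepsilon R$. By (7), the input $\xi$ contributes at most $3V_i$.

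For the remaining input, note that $g_{t,r}\le2\gamma\pi(r,t)\le2\gamma(R/R(r))^2$, and that $w_j(r)\ne w_j^\circ$ forces $R(r)\ge d_j/2$. By (6), its contribution is at most
$$2a\gamma\sum_j\ell_j|y_j-\theta^\circ|\min\{1,(2R/d_j)^2\}\le C\varepsilon R,$$
where we applied (10) at the radii $2^kR$. Similarly, (6) gives $|(\Omega\nu(t))_i|\le2a\gamma^{C_0}+a\varphi\le C\varepsilon$. Since
$$\nu_i(\hat\theta_i-\vartheta)=\big(\Omega(\mu-\theta^\circ\nu)\big)_i-(\vartheta-\theta^\circ)(\Omega\nu)_i,$$
we obtain $|\hat\theta_i(t)-\vartheta|\le C\varepsilon\max\{R,d_i\}$.

If $d_i>2R$, this implies $|\hat\theta_i(t)-\theta^\circ|<d_i$, so $w_i(t)=w_i^\circ=w(y_i-\vartheta)$. Hence every weight has the form $w_j(t)=w(y_j-\theta_j')$ with $|\theta'_j-\vartheta|\le h':=C\varepsilon R$. Using (2) to compare each $\theta_j'$ with $\theta^\circ+R+h'$, and then Lemma 3(b),
$$\frac{D_t}N\le\frac{S(\theta^\circ+R+h')}N+a(\theta^\circ+R-\vartheta)+3ah'\le-\frac{bR}8+a(\theta^\circ+R-\vartheta).$$
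As $a\gamma_t'\le1$, (11) gives $\vartheta(t+1)-\theta^\circ\le R-\gamma_t'bR/8\le R(t+1)$. The lower bound is symmetric, which closes the induction. The two bounds also give $|D_t|\le CNR$, and the step estimate follows from $\gamma\le\varepsilon$. $\blacksquare$

### 3) Stabilization of the labels

Put $h=m/(C_2N)$, where $C_2=\max\{5,8a,1/\delta\}$. Take $c_*$ so small that the bounds $C\varepsilon\rho$ in Proposition 5 are at most $h$. The *zone* of a threshold $k$ is $[k-h,k+h]$. Thresholds within $3\rho$ of $\theta^\circ$ are at least $5h$ apart. For $t\ge s_2$, Proposition 5 therefore implies:

- **(Z1)** If $\vartheta(t)$ is in no zone, then $\hat T^{(t)}=\hat T(\vartheta(t))$ and $D_t=S(\vartheta(t))$.
- **(Z2)** If $\vartheta(t)$ is in the zone of a threshold $k$ of sensor $i$, then $|\hat\theta_i(t)-k|\le2h$ and $w_j(t)=w(y_j-k)$ for $j\ne i$. Moreover, $D_t$ is within $m/2$ of $S(k+)$ or of $S(k-)$.

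Call $k$ and its zone *repelling* if $S(k-)<0<S(k+)$. At every other threshold the two limits have the same sign. In a repelling zone, switches of one label could reverse the drift repeatedly. We show that this has ended by time $\tau$.

**Proposition 6:** For $t\ge\tau$, $\vartheta(t)$ lies in no repelling zone.

*Proof:* After time $s_2$, a repelling zone cannot be entered. Indeed, steps have length at most $h$, and by (Z1) the drift points away from $k$ when $h<|\vartheta(t)-k|\le2h$. So it suffices to exclude that $\vartheta(t)$ stays in one repelling zone throughout $[s_2,\tau]$.

Suppose it does, and let the threshold $k$ belong to sensor $i$. Consider (5) with $\theta=k$, started at $s_2$. By (Z2), the input has the form
$$u(t)=u^-+\kappa\omega_te_i,\qquad \omega_t\in\{0,1\},$$
where $u^-$ is constant. If $\omega_t=1$, then $x_i(t)\ge0$ and $\bar u(t)=S(k+)/N\ge m/N$. If $\omega_t=0$, then $x_i(t)\le0$ and $\bar u(t)=S(k-)/N\le-m/N$.

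Let $X_t=\pi(t,\tau)x_i(t)$. Substituting $u(r)=u(t)+\kappa(\omega_r-\omega_t)e_i$ into (5) gives
$$\begin{aligned}X_{t+1}-X_t={}&g_{\tau,t}\,\bar u(t)+\kappa\sum_{r=s_2}^{t-1}g_{\tau,r}(\omega_t-\omega_r)\big[(P^{t-1-r})_{ii}-(P^{t-r})_{ii}\big]\\&+(E_tu(t))_i+\pi(s_2,\tau)\big((P-I)P^{t-s_2}x(s_2)\big)_i .\end{aligned}$$
By (A2), $(P^n)_{ii}$ is non-increasing in $n$. Thus the sum becomes non-negative when multiplied by $2\omega_t-1$. Also,
$$|X_{t+1}|-|X_t|\ge(2\omega_t-1)(X_{t+1}-X_t).$$
Diagonalizing $P$ shows that $\sum_n|((P-I)P^nv)_i|\le\|v\|$ for every $v$. Summing over $t$, we get
$$|x_i(\tau)|\ge\frac m{2N}-\sum_t|(E_tu(t))_i|-\gamma^{C_0}\|x(s_2)\| .$$
The last term is at most $\gamma\le\varepsilon\rho$, because $\|x(s_2)\|\le C/\gamma^2$. For the middle term, write
$$u_j(t)=\xi_j+(w_j(t)-w_j^\circ)(y_j-\theta^\circ)-(k-\theta^\circ)w_j(t).$$
We have $d_i\le|k-\theta^\circ|\le2\rho$. By (9) and (10), the three parts contribute at most $V_i\le2\varepsilon\rho$, $C\varepsilon\rho$ and $4a\rho\varphi$, respectively.

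For small $c_*$ it follows that $|x_i(\tau)|>m/(4N)$. But (Z2) gives $|x_i(\tau)|=\nu_i(\tau)|\hat\theta_i(\tau)-k|\le2ah\le m/(4N)$, a contradiction. $\blacksquare$

**Proposition 7:** There is a zero $z$ of $S$ such that $\hat T^{(t)}=\hat T(z)$ for all $t\ge s_5$.

*Proof:* Every zero $z$ lies within $\rho$ of $\theta^\circ$. By the definition of $m$, it is more than $2h$ from every threshold. By (Z1) and (11), the interval $[z-h,z+h]$ is invariant for $\vartheta$, and the labels there are $\hat T(z)$. It remains to show that such an interval is reached by time $s_5$.

By symmetry, assume $S(\vartheta(s_4))>0$, and let $z$ be the first zero to the right. By Proposition 6, each threshold whose zone meets $[\vartheta(s_4),z]$ has $S(k\pm)\ge m$. Therefore $\vartheta$ increases, by steps of at most $h$, until it enters $[z-h,z+h]$.

Measure durations by the sum of the gains. Inside a zone $D_t\ge m/2$, so crossing it takes at most $C$. Outside the zones, let $k'$ be the next threshold or $z$, whichever comes first. Then $D_t\ge bN(k'-\vartheta(t))$, so each step multiplies $k'-\vartheta(t)$ by at most $1-b\gamma_t/a$. This distance falls to $h$ within a duration
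$$1+(a/b)\ln(2\rho/h)\le C\ln(1/\varphi),$$
where we used $\varphi\le\varepsilon\le c_*m/K$. At most $CK$ thresholds are crossed, so the total duration is at most $C\ln^2\varphi<B$. $\blacksquare$

*Proof of items 1 and 3:* Lemma 4 and Proposition 7 prove item 1. Letting $s\to\infty$, they also show that almost surely the labels are eventually $\hat T(z)$ for a zero $z$ of $S$.

With $\theta=z$, the input $u$ in (5) is then constant and has zero mean. By (6),
$$\|x(t)\|_\infty\le\pi(s,t)\|x(s)\|_\infty+\gamma_s\Lambda\|u\|_\infty\qquad(t>s\ge t_0),$$
so $\hat\theta_i(t)\to z$. For $\theta$ near $z$ and any $T$, we have $L(\theta,T)\le L(\theta,\hat T(z))\le L(z,\hat T(z))$. The last assertion of item 3 follows from Lemma 3(b), after enlarging $C$ to cover $K<K_0$. $\blacksquare$

### 4) The lower bound

Let $s,t$ be as in item 2. Parameters are chosen anew in this step. Put
$$W=\sum_{r=s}^{t-1}g_{t,r}P^{t-1-r}\Omega,\qquad\sigma_i=\|We_i\|,\qquad M=\sum_i\sigma_i.$$
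The matrix $W$ is symmetric and positive semidefinite, with $W\mathbf 1=0$, $\sigma_i\le1$ and $\sum_j|W_{ij}|\le2$.

On an eigenvector of $P$ with eigenvalue $\lambda<1$, $W$ acts as multiplication by $h_t$, where $h_s=0$ and $h_{r+1}=(1-\gamma_r)\lambda h_r+\gamma_r$. Let
$$h^*=\frac{\gamma_t}{1-(1-\gamma_t)\lambda}\ge\frac{\gamma_t}{\gamma_t+1-\lambda}.$$
For $r<t$ we have $\gamma_r\ge\gamma_t$, so $h^*-h_{r+1}\le(1-\gamma_r)\lambda(h^*-h_r)$. Hence $h_t\ge(1-\pi(s,t))h^*$ and $M\ge\Phi(\gamma_t)/2$.

It suffices to prove $\mathbb P(t_0\le s)\le CM^{-1/7}$ when $M$ exceeds a large constant. Note that $M\le N$. Set
$$\eta=M^{-1/6},\qquad K=C_1\ln M,\qquad n=\lceil C_3\ln M\rceil,\qquad r_i=\eta\sigma_i,$$
with $C_3$ large. As before, $\mathbb P(G_K^c)\le C/M$.

**Exchanging measurements.** Call $i$ *eligible* if $r_i\ge K/N$. The other sensors contribute at most $K/\eta\le M/2$ to $M$. On $G_K$, for eligible $i$, let $Y_i^\pm$ consist of the $n_i=\lceil c_0Nr_i\rceil$ smallest sample values in $\theta^\circ\pm[\delta+r_i,\delta+2r_i]$. These exist by Lemma 3(c). The probabilities $p_i=n_i/\sum_jn_j$ on eligible sensors are deterministic and satisfy $p_i\le4\sigma_i/M$.

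A *move* draws a sensor $i$ with law $(p_i)$, a fair sign, and a uniform value from the corresponding set $Y_i^\pm$. It gives that value to $i$ by an exchange with its current holder. Let $y'$ result from $n$ independent moves. The sample, and thus $S$, is unchanged.

**Lemma 8:** Given a sample in $G_K$, the laws of $y$ and $y'$ differ in total variation by at most $Cn(\eta M)^{-1/2}$.

*Proof:* Let $X$ count the eligible $i$ holding a value in $Y_i^+\cup Y_i^-$. Under the uniform assignment, $\mathbb EX=2\sum n_i/N\ge c_0\eta M$ and
$$\operatorname{Var}X\le\mathbb EX+(\mathbb EX)^2/(N-1)\le3\,\mathbb EX.$$
A move chooses uniformly among the admissible sensor–value pairs. Given the pair, its output is uniform among assignments containing that pair. The output therefore has density $X/\mathbb EX$, and is within $C(\eta M)^{-1/2}$ of uniform. Markov kernels contract total variation, so the distances add over the $n$ moves. $\blacksquare$

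Define $A_i=\sum_{j\ne i}W_{ij}\psi(y_j)$, using the original measurements.

**Lemma 9:** With probability at least $1-CM^{-1/7}$, the event $G_K$ occurs and:

(i) The drawn sensors are distinct, and so are the drawn values.

(ii) Each drawn sensor $i$ satisfies $|A_i|+b\delta W_{ii}\ge(3a+4)r_i$.

(iii) For each drawn $i$ and each zero $z$ of $S$, $\big|\sum_{j\ne i}W_{ij}\psi(y_j'-z)-A_i\big|\le2r_i$.

(iv) In some move, $|A_i|\le b\delta/4$ and the drawn sign is that of $A_i$.

*Proof:* (i) A move draws any given sensor, or any given value, with probability at most $1/\mathbb EX$. So (i) fails with probability at most $Cn^2/(\eta M)$.

(ii) This is automatic if $W_{ii}\ge\sigma_i/2$. Otherwise, since $\psi(y_j)$ has a bounded density, (F1) bounds the density of $A_i$ by $C/\sigma_i$. The failure probability is at most $Cn\eta$.

(iii) We first replace $\psi(y_j)$ by $\psi(y_j-z)$. By Lemma 3, there are at most $CK$ zeros. Each satisfies $|z|\le C\sqrt{K/N}$, with at most $C\sqrt{NK}$ thresholds between $0$ and $z$. The differences $\Delta_j=\psi(y_j-z)-\psi(y_j)$ thus satisfy $\|\Delta\|^2/N\le C\sqrt{K/N}$. Given the sample,
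$$\mathbb E(W\Delta)_i^2=\frac{\sigma_i^2\|\Omega\Delta\|^2}{N-1},\qquad \mathbb E(W_{ii}\Delta_i)^2\le\frac{\sigma_i^2\|\Delta\|^2}N.$$
So $|\sum_{j\neq i}W_{ij}\Delta_j|\le r_i$ for all drawn $i$ and all zeros, except with probability $CnK^{3/2}\eta^{-2}M^{-1/2}$.

We next replace $y$ by $y'$. Let $i_l$ be the sensor drawn in move $l$, and $j_l$ the original holder of the value drawn. The moves permute values only within $H=\{i_l,j_l:l\le n\}$. Given the sample, each $i_l$ with $l\neq k$ and each $j_l$ is independent of $i_k$. For $j_k$, this holds because it is uniform given the draws. For fixed $j$,
$$\sum_ip_i|W_{ij}|/\sigma_i\le8/M .$$
Hence $|W_{i_kj}|\le\sigma_{i_k}M^{-1/2}$ for all $k$ and all $j\in H\setminus\{i_k\}$, except with probability $Cn^2M^{-1/2}$.

By Lemma 3(a), all values held in $H$ are within $M^{1/4}$ of $\theta^\circ$, except with probability $CnK^2/M$. The second replacement then changes the sum by at most $CnM^{-1/4}\sigma_i\le r_i$.

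(iv) We claim that $\mathbb P(|A_i|\le b\delta/8)\ge c$. The terms of $A_i$ are independent and symmetric, and $\sum_jW_{ij}^2\le1$. Split them into at most $C$ groups, each either a single term or of variance at most $(b\delta/8)^2/2$. Each group sum has modulus at most $b\delta/8$ with probability at least $c$. Given these moduli, with probability at least $2^{-C}$ each successive sign opposes the running total. This proves the claim.

Choose a $C$-Lipschitz function $\chi$ between the indicators of $[-b\delta/8,b\delta/8]$ and $[-b\delta/4,b\delta/4]$. The variable $\sum_ip_i\chi(A_i)$ has mean at least $c$. By Efron–Stein, its variance is at most
$$C\sum_j\Big(\sum_ip_i|W_{ij}|\Big)^2\le C/M,$$
since the inner sums are at most $8/M$ and total at most $2$. Thus, except with probability $C/M$, the sensors with $|A_i|\le b\delta/4$ have mass at least $c$ under $(p_i)$. Each move then succeeds independently with probability at least $c/2$. For large $C_3$, all of them fail with probability at most $1/M$.

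The failure probabilities sum to at most $CM^{-1/6}\ln^{5/2}M\le CM^{-1/7}$. $\blacksquare$

*Proof of item 2:* Run IDCA on $y'$, and suppose that (i)–(iv) hold and $t_0\le s$. The law of $y'$ is absolutely continuous, so by item 3 the labels from time $s$ on are almost surely $\hat T(z)$ for a zero $z$. By (5) and Lemma 3(a),
$$\Big|\nu_i(t)(\hat\theta_i(t)-z)-\sum_jW_{ij}\psi(y'_j-z)\Big|\le a\,\pi(s,t)\max_j|y_j'-z|\le\frac1N,$$
because $\Gamma(s,t)\ge C\ln N$.

Take the move in (iv), and assume by symmetry that its sign is positive. By (i), sensor $i$ still holds the drawn value. Since $|z-\theta^\circ|\le K/N\le r_i$, we have $y_i'=z+\delta+v$ with $0\le v\le3r_i$. Its final label is therefore $\beta$.

On the other hand, (ii)–(iv) and $1/N\le r_i$ give
$$(3a+1)r_i\le\nu_i(t)(\hat\theta_i(t)-z)\le\tfrac54b\delta+C\eta .$$
As $3b/4\le\nu_i(t)\le a$, it follows that $v<\hat\theta_i(t)-z<2\delta$. Thus $|y_i'-\hat\theta_i(t)|<\delta$, and the label at time $t$ is $\alpha$. This contradicts $t_0\le s$.

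So for the data $y'$, the event $t_0\le s$ has probability at most $CM^{-1/7}$. Lemma 8 transfers this bound to $y$. $\blacksquare$

### 5) Proof of Corollary 2

Apply item 1 of Theorem 1 with $s=\lfloor t/2\rfloor$. We have $\Phi(\gamma_s)\le2\Phi(\gamma_t)$ and $\Gamma(s,t)\ge ct^{1-\zeta}$. By (1), the required lower bound on $\Gamma$ is $O(\ln^2t)$, uniformly over networks with $\Phi(\gamma_s)\le\frac12$. This proves the first limit in item 2. It also proves item 1, which is trivial for bounded $t$ or for $\Phi(\gamma_s)>\frac12$.

For the second limit, apply item 2 of the theorem with $s=\max\{t_N,\lceil(\ln N)^{2/(1-\zeta)}\rceil\}$ and $t=2s$. Then $\Gamma(s,t)/\ln N\to\infty$. Moreover, $\Phi(\gamma_t)\ge\Phi(\gamma_s)/2\to\infty$, by the hypothesis and the bound $\Phi(\gamma)\ge N\gamma/3$.

For item 3, let $u_N$ be $\Lambda^{1/\zeta}$ or $\Lambda\ln\Lambda$, according to the gains. Take $s=\lceil xu_N\rceil$ and $t=As$, where $A$ is a large fixed integer. For fixed $x$, the numbers $\Lambda\gamma_s$ and $\Lambda\gamma_t$ have finite positive limits. These limits tend to $0$ as $x\to\infty$ and to $\infty$ as $x\to0$.

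Since $(1-\lambda_2)\Lambda\to\infty$, eventually $\gamma_s\le1-\lambda_2$. By (1), $\Phi(\gamma_s)$ and $\Phi(\gamma_t)$ are then within a factor two of $\Lambda\gamma_s$ and $\Lambda\gamma_t$. Finally, $\Gamma(s,t)\ge(1-o(1))\ln A\,\ln\Lambda$, which meets both delay conditions of Theorem 1 when $A$ is large. Item 1 with $x$ large and item 2 with $x$ small complete the proof. $\blacksquare$
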